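# Online Path Learning with Regular Patterns: A Classification under Full and Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online path learning with count-based gains whose patterns are regular expressions, and determine which patterns can be learned in each of the three usual feedback models. Our main result concerns semi-bandit learning of an ensemble of a fixed number of experts. Regret $\mathrm{poly}(\ell)\,T^{1-c}$ on outputs of length $\ell$ is achievable if and only if every pattern is definable in first-order logic with two variables. The other first-order patterns require a superpolynomial but subexponential number of rounds, and all remaining patterns require exponentially many. We also give exact criteria for polynomial regret in the full bandit setting and, assuming $\mathrm{NP}\ne\mathrm{RP}$, for polynomial-time learning with full information. The latter shows that efficient learning is possible precisely when a context-dependent automaton of polynomial size can be constructed to make the gains additive.

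## 1 Introduction

In online path learning, a learner repeatedly selects a path in a directed graph and competes with the best fixed path. When the gain of a path is a sum over its edges, good algorithms exist under both full and partial information (Takimoto and Warmuth, 2003; György et al., 2007). In structured prediction, however, the edges output symbols, and a path is scored by the patterns that its output shares with a target sequence. Such *count-based gains* are not additive.

Cortes et al. (2015) studied non-additive losses with full information. Cortes, Kuznetsov, Mohri, Rahmanian and Warmuth (2019) then treated count-based gains under full information, semi-bandit and full bandit feedback. They build a context-dependent automaton that remembers the last few edges and on which the gains become additive. They name regular expressions among the patterns of interest, but their construction needs patterns of bounded length. Infinite pattern languages appear, together with cyclic graphs, in one of their open problems.

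We keep the graph acyclic and ask: *which regular patterns can be learned, and how does the answer depend on the feedback?*

The question is most interesting for ensemble structured prediction, where the learner interleaves the outputs of a fixed number of experts. A semi-bandit learner sees the symbols on its own path, and therefore sees fragments of the output of other paths. Whether fragments suffice depends on the pattern. They do for $ab^*a$, although its occurrences can be arbitrarily long. They do not for $(c^*v\{c,v\}^*\#)^+$, which describes a run of words each containing a vowel.

We answer the question for every finite set of regular patterns. The table gives the number of rounds needed to reach small average regret on ensembles of a fixed number of experts. The classes are nested and are defined in Section 3. The entries "no" assume $\mathrm{NP}\ne\mathrm{RP}$.

| Smallest class containing the patterns | Example | Polynomial time with full information | Semi-bandit rounds | Full bandit rounds |
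|---|---|---|---|---|
| short-range | $n$-grams, $a\Sigma^*$ | yes | polynomial | polynomial |
| two-ended | $a\Sigma^*b$ | no | polynomial | polynomial |
| $\mathrm{FO}^2$ | $ab^*a$ | no | polynomial | superpolynomial |
| $\mathrm{FO}$ | $(c^*v\{c,v\}^*\#)^+$ | no | superpolynomial, subexponential | superpolynomial |
| regular | odd number of $a$'s | no | exponential | exponential |

The closest earlier classification we know is by Han, Wang and Chen (2021). They apply a link function to an additive reward and show that its polynomial degree governs the full bandit regret. Regular languages have been classified by communication complexity (Tesson and Thérien, 2005) and by quantum query complexity (Aaronson, Grier and Schaeffer, 2019). The boundaries of the latter classification reappear here, and we use its algorithm for our subexponential upper bound. Our main boundary, at $\mathrm{FO}^2$, does not occur in it.

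The algorithm for $\mathrm{FO}^2$ combines two known ideas. A two-variable formula is controlled by the first and last positions of finitely many types (Thérien and Wilke, 1998; Etessami et al., 2002). A conjunction can be estimated from a random fraction of its terms, as in lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017). For the converse, we show that every other regular pattern is sensitive to a *missing mark*. The learner can notice that a mark is missing from its path, but cannot tell where it should have been. This lets the adversary hide a good path from any adaptive learner.

Section 2 describes the setup, and Section 3 defines the classes and states the classification. The algorithms are in Section 4 and the lower bounds in Section 5. Appendix A contains the proofs of the supporting statements.

## 2 Basic Notation and Setup

Fix a finite alphabet $\Sigma$ and regular languages $L_1,\dots,L_p\subseteq\Sigma^+$, the *patterns*. Constants may depend on them. Let $\Theta_L(w)$ be the number of pairs $i\le j$ with $w_i\cdots w_j\in L$, and let $\Theta=(\Theta_{L_1},\dots,\Theta_{L_p})$. The gain of an output $w$ against a target $y$ is
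$$\mathscr U(w,y)=\Theta(w)\cdot\Theta(y).$$

An *expert automaton* $\mathscr A$ is an acyclic automaton with one initial state. It has $|\mathscr A|$ transitions and $N\le2^{|\mathscr A|}$ accepting paths. Its *length* $\ell$ is that of the longest accepting path.

For each round $t\in[T]$, the adversary fixes in advance a symbol $\mathrm{out}_t(e)$ for every transition $e$ and a target $y_t$ with $|y_t|\le\ell$. A path $\pi$ outputs the word $\mathrm{out}_t(\pi)$ and gains $g_t(\pi)=\mathscr U(\mathrm{out}_t(\pi),y_t)$. This is an integer between $0$ and $G=p\ell^4$. After choosing $\pi_t$, the learner observes:

- $y_t$ and all symbols, with *full information*;
- $y_t$ and $\mathrm{out}_t(\pi_t)$, in the *semi-bandit* setting;
- only $g_t(\pi_t)$, in the *full bandit* setting.

Let $R_T(\mathscr A)$ be the minimax expected regret against the best fixed path. For $\delta\in(0,1]$, the *horizon* is
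$$H(\mathscr A,\delta)=\min\{T\ge1: R_T(\mathscr A)\le\delta T\}.$$
A learner has *polynomial regret* on a family of automata if its regret is at most $C|\mathscr A|^CT^{1-c}$ for some constants $C,c>0$. In that case the horizon is polynomial in $|\mathscr A|/\delta$.

An *$r$-ensemble* is a chain of *bundles*. Each bundle consists of $r$ nonempty paths, its *lanes*, which share their endpoints and nothing else. A lane carries the phrase proposed by one expert, and an accepting path picks one lane per bundle. The ensemble is *simple* if every lane is a single transition, as in Cortes et al. (2019).

We write $H_r(\ell,\delta)$ for the largest semi-bandit horizon of an $r$-ensemble of length at most $\ell$. Duplicating lanes shows that $H_r\ge H_2$ for $r\ge2$.

## 3 Regular Count-Based Gains

### 3.1 Four Classes of Patterns

For symbols $a,a',b,b'$ and words $u,v,w$, define the mixed difference
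$$\nabla_L(u,v,w)=\Theta_L(uavbw)-\Theta_L(ua'vbw)-\Theta_L(uavb'w)+\Theta_L(ua'vb'w).$$

- $L$ is *short-range* if, for some $n_0\ge1$, all these differences vanish when $|u|,|v|,|w|\ge n_0$.
- $L$ is *two-ended* if, for some $n_0\ge1$, membership is determined by the length of a word and its first and last $n_0$ symbols.
- $L$ is in $\mathrm{FO}$ if it is defined by a first-order sentence about positions. The atomic formulas are "position $x$ carries $a$", $x<x'$, $x'=x+j$ and $x\equiv i\pmod j$, for constants $i,j$.
- $L$ is in $\mathrm{FO}^2$ if such a sentence needs only two variable names, which may be reused.

### 3.2 The Stable Semigroup

Let $\eta$ be the syntactic morphism of $L$. It maps $\Sigma^*$ to a finite monoid, and $\eta(w)=\eta(w')$ exactly when $uwv\in L\Leftrightarrow uw'v\in L$ for all $u,v$.

Let $d\ge1$ be least with $\eta(\Sigma^d)=\eta(\Sigma^{2d})$. This set $S$ is the *stable semigroup*. For each $s\in S$, fix a word $[s]$ of length $d$ with image $s$, and let $s^\omega$ be the idempotent power of $s$.

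**Proposition 1.** *Let $L$ be a regular pattern.*

1. *$L$ is two-ended iff $ese=e$ for all $s\in S$ and all idempotents $e\in S$.*
2. *$L\in\mathrm{FO}^2$ iff $(ss')^\omega s(ss')^\omega=(ss')^\omega$ for all idempotents $e\in S$ and all $s,s'\in eSe$.*
3. *$L\in\mathrm{FO}$ iff $s^\omega s=s^\omega$ for all $s\in S$.*

Part 1 is standard, and we include a proof. Part 2 is Theorem 7 of Dartois and Paperman (2014), applied to two-variable logic; see also Cadilhac and Paperman (2022). Part 3 is due to Barrington et al. (1992).

### 3.3 The Classification

**Theorem 2 (full information).** *If all patterns are short-range, a polynomial-time learner has regret at most $G\sqrt{T\ln N}$ on every expert automaton. Otherwise, unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time polynomial in $|\mathscr A|$ and $T$ has polynomial regret, even on simple 2-ensembles.*

**Theorem 3 (semi-bandit).** *Fix $r\ge2$. There are $C,c>0$, depending on $r$ and the patterns, such that the following hold.*

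*(a) If all patterns are in $\mathrm{FO}^2$, then $R_T(\mathscr A)\le C\ell^CT^{1-c}$ on every $r$-ensemble.*

*(b) If some pattern is not in $\mathrm{FO}^2$, then $H_r(\ell,1/\ell)\ge\ell^{\,c\log\ell}$ for all large $\ell$.*

*(c) If all patterns are in $\mathrm{FO}$, then $H_r(\ell,\delta)\le\exp\big(C\sqrt\ell\,\log_2^C(2\ell/\delta)\big)$.*

*(d) If some pattern is not in $\mathrm{FO}$, then $H_r(\ell,c)\ge2^{c\ell}$ for all large $\ell$.*

*In particular, polynomial regret on $r$-ensembles is achievable iff all patterns are in $\mathrm{FO}^2$.*

**Theorem 4 (full bandit).** *The following are equivalent.*

1. *All patterns are two-ended.*
2. *Full bandit regret $|\mathscr A|^{O(1)}\sqrt T$ is achievable on all expert automata.*
3. *Polynomial full bandit regret is achievable on simple 2-ensembles.*
4. *Polynomial semi-bandit regret is achievable on all expert automata.*

Thus, seeing the symbols enlarges the class of learnable patterns when the number of experts is fixed, but not on unrestricted automata.

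## 4 Algorithms

We use the standard guarantee for Hedge: on gains in an interval of length $B$, its regret is at most $B\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006). We make no claim on the running time in Sections 4.2 and 4.3, since Theorem 2 excludes polynomial time beyond short-range patterns unless $\mathrm{NP}=\mathrm{RP}$.

### 4.1 Full Information: Hedge on a Context-Dependent Automaton

We extend the automaton of Cortes et al. (2019). Besides the last few transitions, a state records the current position, the total length, and both ends of the path.

**Lemma 5.** *If all patterns are short-range, one can construct in polynomial time an acyclic automaton $\mathscr A'$ whose accepting paths are in bijection with those of $\mathscr A$. In each round, one can compute in polynomial time transition gains on $\mathscr A'$ that sum to $g_t(\pi)$ along the path corresponding to $\pi$.*

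Hedge with additive gains can be implemented by dynamic programming (Takimoto and Warmuth, 2003). Running it on $\mathscr A'$ proves the first half of Theorem 2.

### 4.2 Semi-Bandit: Hedge with Window Tests

Fix a path $\tau$ of an $r$-ensemble. A uniformly random path agrees with $\tau$ on a set $O$ of bundles that contains each bundle independently with probability $1/r$. The learner sees the output of $\tau$ on $O$.

An *$(\varepsilon,B)$-estimator* of a function $F$ of that output is a randomized function of $O$ and the symbols seen. It must be bounded by $B$ in absolute value, and its expectation must be within $\varepsilon$ of $F$ for every output.

**Lemma 6.** *Suppose that $\mathscr U(\cdot,y)$ has a $(\delta/6,B)$-estimator for every path and target. Then $R_T\le\delta T$ for all $T\ge162B^2G^2\delta^{-4}\ln N$.*

A *window test of radius $\rho$* on $\Sigma^n$ is a product $\prod_{i=1}^n c_i(w)$, where $c_i(w)\in\{0,1\}$ depends only on the symbols within distance $\rho$ of position $i$.

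**Lemma 7.** *If $L\in\mathrm{FO}^2$, there are constants $K,\rho$ such that, for every $n$, the indicator $\mathbf 1_L$ on $\Sigma^n$ is a sum of at most $(n+1)^K$ window tests of radius $\rho$.*

**Lemma 8.** *For all $r\ge2$ and $\rho\ge1$ there is $\kappa>0$ such that every window test of radius $\rho$, applied to any fixed interval of the output, has an $(\varepsilon,\varepsilon^{-1/\kappa})$-estimator for every $\varepsilon\in(0,1)$.*

The gain $\mathscr U(w,y)$ is a nonnegative combination of indicators $\mathbf 1_L(w_i\cdots w_j)$, with total weight at most $G$. By Lemma 7, it is a nonnegative combination of window tests with total weight at most $W=G(\ell+1)^K$.

Estimate each test with $\varepsilon=\delta/(6W)$. This gives a $(\delta/6,B)$-estimator of the gain with $B=W(6W/\delta)^{1/\kappa}$. Since $\ln N\le\ell\ln r$, Lemma 6 gives a constant $C$ such that $R_T\le\delta T$ whenever $T\ge(C\ell/\delta)^C$.

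Take $\delta=C\ell T^{-1/C}$ if this is at most 1, and use $R_T\le GT$ otherwise. In both cases $R_T\le CG\ell\,T^{1-1/C}$, which proves Theorem 3(a).

For the other first-order patterns we use polynomial approximation.

**Lemma 9.** *If $L\in\mathrm{FO}$, then $\mathbf 1_L$, applied to any fixed interval of the output, has an $(\varepsilon,(2r(\ell+1))^D)$-estimator with $D=O(\sqrt\ell\,\log_2^{O(1)}(2\ell/\varepsilon))$.*

Using this with $\varepsilon=\delta/(6G)$ in Lemma 6 proves Theorem 3(c).

### 4.3 Full Bandit: Linear Bandits on Pairs of Segments

Suppose that all patterns are two-ended, with a common $n_0$. Consider positions $i\le j\le\ell$ and path segments $\alpha,\beta$ of length $\min\{n_0,j-i+1\}$. Introduce a feature indicating that a path contains $\alpha$ starting at position $i$ and $\beta$ ending at position $j$.

There are $M\le\ell^2|\mathscr A|^{2n_0}$ features, and every $g_t$ is linear in them. For $N$ actions in $\mathbb R^M$ with linear gains bounded by $G$, Bubeck et al. (2012) obtain full bandit regret $O(G\sqrt{MT\ln N})$.

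Hence statement 1 of Theorem 4 implies statement 2. Statement 2 implies 3, and it implies 4 because semi-bandit feedback determines the gain.

The same argument applies to the additive gains on $\mathscr A'$. So Theorem 4 also shows that short-range patterns are two-ended.

## 5 Lower Bounds

The adversary cannot always choose a target that isolates one pattern. The following substitute is enough.

**Lemma 10.** *There is a finite set $Y$ of words such that each $\Theta_{L_i}$ is a linear combination of the functions $\mathscr U(\cdot,y)$, $y\in Y$.*

All our automata will be long enough for the words of $Y$ to be admissible targets.

### 5.1 Full Information: Reduction from Maximum Cut

A single interaction between distant symbols can be pumped into a complete bipartite family of interactions.

**Lemma 11.** *If $L$ is not short-range, there are symbols $a,a',b,b'$ with the following property. For every $n$, one can compute in polynomial time templates $u_i\square v_{ij}\square w_j$, for $i,j\in[n]$, such that:*

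- *all templates have the same length $\ell$, with $n\le\ell=O(n)$;*
- *the lengths $|u_i|$ are distinct, and so are the lengths $|w_j|$;*
- *$\nabla_L(u_i,v_{ij},w_j)\ne0$ for all $i,j$.*

Consider the simple 2-ensemble of length $\ell$. The holes occupy $2n$ distinct positions. Encode the choices of a path at these positions by $\alpha,\beta\in\{\pm1\}^n$.

By Lemma 10, for each template some target in $Y$ gives $\mathscr U$ a nonzero mixed difference $D_{ij}$, which is an integer. Label the lanes at the first hole with $a,a'$ and those at the second with $b,b'$. Elsewhere, give both lanes the symbol of the template. The gain is then an affine function of $(\alpha_i,\beta_j)$ plus $D_{ij}\alpha_i\beta_j/4$.

With probability $1/2$, exchange the labels at both holes. This removes the linear terms from the expected gain. Exchanging them at the first hole beforehand reverses the sign of the product term.

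Let $\Lambda\ne0$ be the Laplacian of a graph on $n$ vertices. In each round independently, choose $(i,j)$ with probability $|\Lambda_{ij}|/(Z|D_{ij}|)$, where $Z\le2n^2$ is the normalizing constant. Give the product term the sign of $\Lambda_{ij}$. The expected gain of a path is
$$\text{constant}+\frac{\alpha^\top\Lambda\beta}{4Z}.$$
Since $\Lambda$ is positive semidefinite, Cauchy–Schwarz gives $\max\alpha^\top\Lambda\beta=\max\alpha^\top\Lambda\alpha$. This is four times the maximum cut.

A suboptimal path loses at least $1/(8n^2)$ per round in expectation. A learner with polynomial regret has regret at most $T/(16n^2)$ for some $T=n^{O(1)}$. Its path in a uniformly random round is then optimal with probability at least $1/2$. The sampling can be done with exponentially small error, and $\alpha^\top\Lambda\beta/4$ never exceeds the maximum cut. An efficient learner therefore puts Maximum Cut in $\mathrm{RP}$, which completes Theorem 2.

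### 5.2 Hiding a Path

A *planting* consists of an ensemble $\mathscr B$, a random labeling $\mathrm{out}$ of it, and a function $\varphi_\tau$ of the labeling for every path $\tau$. We require that $|\varphi_\tau|\le1$, that $\mathbb E\varphi_\tau=0$, and that the law of $(\mathrm{out}(\tau),\varphi_\tau)$ be the same for all $\tau$.

The adversary will favor a secret path $\tau$ by tilting the labeling in the direction of $\varphi_\tau$. The visibility of this tilt in an observation $V$ is
$$\chi(V)=\operatorname*{avg}_\tau\ \mathbb E\big[\mathbb E[\varphi_\tau\mid V]^2\big].$$

**Lemma 12.** *There are constants $c_0,\ell_0>0$ such that the following holds. Take a planting, a pattern $L$ and nonempty words $u,v$. Suppose that*
$$\ell=|u\,\mathrm{out}(\tau)\,v|\ge\ell_0,\qquad \Delta=\big|\mathbb E[\varphi_\tau\mathbf 1_L(u\,\mathrm{out}(\tau)\,v)]\big|>0.$$
*In the semi-bandit setting, let $\chi$ bound $\chi(\mathrm{out}(\pi))$ for all paths $\pi$. In the full bandit setting, let $\chi$ bound $\chi(V)$ for all functions $V$ of the labeling with at most $p\ell^4+1$ values. Then*
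$$H(\mathscr A,c_0\Delta)\ge\frac{c_0\Delta^2}{\ell^8\chi}$$
*for an ensemble $\mathscr A$ of length at most $\ell$, obtained by adding bundles of single transitions at the ends of $\mathscr B$.*

The correlation $\Delta$ will usually come from the next lemma, where $z^0$ means $f$.

**Lemma 13.** *Let $f\in S$ be idempotent and let $z\in fSf$ with $z\ne f$. For every $k\ge1$ there are nonempty words $u,v$, of length bounded independently of $k$, with the following property. If $\sigma_1,\dots,\sigma_k$ are independent uniform signs and $w$ is a random word with $\eta(w)=z^{|\{g:\sigma_g=-1\}|}$, then*
$$\big|\mathbb E[\sigma_1\cdots\sigma_k\,\mathbf 1_L(uwv)]\big|\ge2^{-k}.$$

### 5.3 Semi-Bandit: The Missing Mark

**Patterns outside $\mathrm{FO}^2$.** By Proposition 1, there are an idempotent $e$ and $s,s'\in eSe$ such that $f=(ss')^\omega$ satisfies $fsf\ne f$.

Write $f$ as the product of a list $s,s',\dots,s,s'$. Delete entries one at a time until only the first remains. The product of the list, multiplied by $f$ on both sides, equals $f$ at the start and differs from $f$ at the end. The first step at which it changes gives $\alpha,\mu,\beta\in eSe$ with
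$$f\alpha\mu\beta f=f,\qquad z:=f\alpha\beta f\ne f. \tag{1}$$
Here $\mu$ is the deleted entry, and empty products are read as $e$.

A *slot* is a bundle with two lanes of length $d$, named $\pm1$. Each lane outputs either the *blank* $[e]$ or the *mark* $[\mu]$. A *block* consists of the fixed word $[f\alpha]$, then $m$ slots, then the fixed word $[\beta f]$. Fixed words are output by both lanes. By (1), the output of a path through a block has image $f$ if the path meets exactly one mark, and image $z$ if it meets none.

Let $\mathscr B$ consist of $k$ groups of $m$ blocks. Label each group independently as follows.

1. In each block $j$, choose a uniform slot $I_j$ and mark both of its lanes. Leave all other slots blank.
2. Choose a uniform block $J$ and a uniform lane $\lambda$. Erase the mark on lane $\lambda$ of slot $I_J$ in block $J$.

Let $\sigma_g(\tau)=-1$ if $\tau$ uses the erased lane of group $g$, and $+1$ otherwise. Set $\varphi_\tau=\prod_g\sigma_g(\tau)$.

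**Lemma 14.** *This is a planting, the signs $\sigma_g(\tau)$ are independent and uniform for each $\tau$, and $\chi(\mathrm{out}(\pi))=m^{-k}$ for every path $\pi$.*

The image of $\mathrm{out}(\tau)$ is $z$ raised to the number of negative signs. Lemma 13 therefore gives $\Delta\ge2^{-k}$.

For large $\ell$, take $k=\lfloor\frac12\log_2\ell\rfloor$ and $m=\lfloor\ell^{1/3}\rfloor$. The total length is $O(km^2)\le\ell$, and $c_0\Delta\ge1/\ell$. Lemma 12 yields
$$H_2(\ell,1/\ell)\ge c_0\,\ell^{-8}(m/4)^k=\ell^{\,\Omega(\log\ell)},$$
which proves Theorem 3(b).

**Remark.** Suppose that $L$ has a neutral symbol, that is, one whose image under $\eta$ is the identity. We can then delete single symbols from $[s][s']\cdots[s][s']$ to obtain (1), and use the neutral symbol as the blank. For such patterns, Theorem 3(b) holds on simple ensembles.

**Patterns outside $\mathrm{FO}$.** Choose $s\in S$ with $z=s^\omega s$ different from $f=s^\omega$. Then $z$ generates a cyclic group of order $n\ge2$ with identity $f$. Choose $u,v$ such that $h(j)=\mathbf 1_L(u[z^j]v)$ is nonconstant on $\mathbb Z_n$. We may assume they are nonempty by attaching $[f]$ on their inner sides.

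Take $k$ bundles with two lanes of length $d$. Each lane outputs $[z^j]$ for an independent uniform $j\in\mathbb Z_n$. Let $J_\tau$ be the sum of the exponents along $\tau$, and set $\varphi_\tau=h(J_\tau)-\mathbb E h(J_\tau)$.

This is a planting with $\Delta=\operatorname{Var}h(J_\tau)$, a positive constant. If $\pi\ne\tau$, then $\tau$ has a lane that $\pi$ does not see, so $J_\tau$ is independent of $\mathrm{out}(\pi)$. Hence $\chi(\mathrm{out}(\pi))\le2^{-k}$. Lemma 12 with $k=\lfloor\ell/(2d)\rfloor$ proves Theorem 3(d).

### 5.4 Full Bandit: Hidden Switches

Suppose that $L$ is not two-ended, so that $ese\ne e$ for some $s\in S$ and some idempotent $e$. Change $[e]$ into $[s]$ one symbol at a time. This gives words $w^+,w^-$ of length $d$, differing in one position, with
$$e\,\eta(w^+)\,e=e,\qquad z:=e\,\eta(w^-)\,e\ne e.$$

A *switch* is a simple ensemble that outputs $[e]w^\pm[e]$. Only one of its bundles matters, and each lane of that bundle carries a sign selecting $w^+$ or $w^-$. We use two plantings.

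**(I)** Take $k$ groups of $m$ switches with two lanes. In each group independently, one uniform lane of one uniform switch is negative, and all others are positive. Let $\sigma_g(\tau)=-1$ iff $\tau$ uses the negative lane of group $g$.

**(II)** Take $k$ switches with $m$ lanes, with all signs independent and uniform. Let $\sigma_g(\tau)$ be the sign that $\tau$ meets in switch $g$.

In both cases, set $\varphi_\tau=\prod_g\sigma_g(\tau)$.

**Lemma 15.** *In (I), $\chi(V)\le Mm^{-k}$ for every $V$ with at most $M$ values. In (II), $\chi(\mathrm{out}(\pi))\le m^{-k}$ for every $\pi$.*

Take $k=\lceil\log_2m\rceil$, and apply Lemma 13 with $f=e$ and then Lemma 12. Both plantings give automata of size $O(m\log m)$ with horizon $m^{\Omega(\log m)}$ at $\delta=c_0/(2m)$. Planting (I) refutes statement 3 of Theorem 4, and planting (II) refutes statement 4. This completes the proof of that theorem.

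## 6 Conclusion and Open Problems

We determined the regular patterns for which count-based gains admit polynomial-time learning with full information, polynomial semi-bandit regret, and polynomial full bandit regret. On ensembles of a fixed number of experts, the three answers are different.

Two problems remain open. (1) For patterns in $\mathrm{FO}$ but not in $\mathrm{FO}^2$, our bounds place the semi-bandit horizon between $\ell^{\Omega(\log\ell)}$ and $\exp(\tilde O(\sqrt\ell))$. We do not know its true order. (2) The lower bounds of Theorem 3 use lanes of constant length $d$. Does the boundary at $\mathrm{FO}^2$ persist on simple ensembles for patterns without a neutral symbol?

## Appendix A. Proofs

We use a standard consequence of Ramsey's theorem: every sufficiently long sequence in a finite semigroup has a nonempty run of consecutive entries with idempotent product. We also fix a symbol $\bot\in\Sigma$.

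**Proof of Proposition 1, part 1.** Suppose that $L$ is two-ended. Then $[e]^{n_0}[s][e]^{n_0}$ and $[e]^{2n_0+1}$ are interchangeable in every context, so $ese=e$.

Conversely, assume this identity. For idempotents $e,f\in S$ and $s\in S\cup\{1\}$,
$$esf=es(fef)=(e(sf)e)f=ef.$$
Cut a long word into pieces of length $d$ and a shorter remainder. There is a run of pieces with idempotent image within a bounded distance of each end. By the display, the pieces between these two runs do not affect the image of the word. ∎

**Proof of Lemma 5.** Choose $n_0$ valid for all patterns. For a word $w$ of length $n>2n_0$, call the positions $n_0<i\le n-n_0$ *interior*. Let $w^{(i)}$ be $w$ with the interior symbols after position $i$ replaced by $\bot$. Then
$$\mathscr U(w,y)=\mathscr U(w^{(n_0)},y)+\sum_{i=n_0+1}^{n-n_0}\big[\mathscr U(w^{(i)},y)-\mathscr U(w^{(i-1)},y)\big].$$
By the short-range property, the $i$th difference is unchanged when the interior symbols before position $i-n_0$ are replaced by $\bot$ one at a time. It can therefore be computed from $y$, $n$, $i$, the first and last $n_0$ symbols, and $w_{i-n_0}\cdots w_i$.

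Apart from its initial state, $\mathscr A'$ has states $(n,\alpha,\beta,i,\gamma)$. Here $\alpha,\beta,\gamma$ are segments of $n_0$ transitions of $\mathscr A$, where $\alpha$ starts at the initial state and $\beta$ ends at a final state.

The initial state has a transition to every $(n,\alpha,\beta,n_0,\alpha)$, carrying the first term of the sum. For $i<n-n_0$, each transition of $\mathscr A$ that continues $\gamma$ gives a transition that increments $i$, shifts $\gamma$, and carries the next difference. A state is final if $i=n-n_0$ and $\gamma$ ends where $\beta$ starts.

Finally, each accepting path of length at most $2n_0$ gets its own transition to a new final state. The total size is $O(\ell^2|\mathscr A|^{3n_0+1})$. ∎

**Proof of Lemma 6.** Let $\gamma=\delta/(3G)$, and let $p_t$ be the Hedge distribution for the surrogate gains $\hat g_1,\dots,\hat g_{t-1}$ defined next. With probability $\gamma$, play a uniform path and, for every $\tau$, let $\hat g_t(\tau)$ be its estimator divided by $\gamma$. Otherwise, play from $p_t$ and set $\hat g_t=0$.

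Since $|\hat g_t|\le B/\gamma$, every path $\tau$ satisfies
$$\sum_t\hat g_t(\tau)-\sum_t\langle p_t,\hat g_t\rangle\le(B/\gamma)\sqrt{2T\ln N}.$$
Given the past, each $\hat g_t(\tau)$ has mean within $\delta/6$ of $g_t(\tau)$. The learner's expected gain is at least $\langle p_t,g_t\rangle-\gamma G$. Taking expectations gives
$$R_T\le\tfrac23\delta T+(3BG/\delta)\sqrt{2T\ln N},$$
which is at most $\delta T$ for the stated $T$. ∎

**Proof of Lemma 7.** Let a two-variable sentence of quantifier depth $Q$ define $L$, written with existential quantifiers and negation. Let $s\ge1$ bound the shifts in its atoms. The *$h$-type* of a position lists the truth values there of all subformulas with at most one free variable and depth at most $h$.

The *profile* of a word lists, for each $h\le Q$ and each $h$-type, its first and last position, or states that it is absent. There are at most $(n+1)^K$ profiles of words of length $n$. The profile determines membership in $L$, because the sentence is one of the subformulas.

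We claim that the $(h+1)$-type of position $i$ is determined by $i$, $n$, the $h$-types within distance $s$ of $i$, and the level-$h$ entries of the profile. It suffices to consider a subformula $\exists x'\,\psi(x,x')$ at $x=i$. Since there are only two variables, $\psi$ is a Boolean combination of binary atoms and formulas recorded in the $h$-types of $x$ and $x'$.

Witnesses within distance $s$ can be checked directly. For $x'>i+s$, the binary atoms have fixed truth values, so only the $h$-type of $x'$ matters. A type occurs beyond $i+s$ exactly when its last position is beyond $i+s$. The case $x'<i-s$ is symmetric, and the claim follows.

Fix a profile $P$. For an arbitrary word $w\in\Sigma^n$, compute *provisional types* from the true 0-types by the rule just described, using $P$ in place of the profile of $w$. A provisional $h$-type depends only on the symbols within distance $hs$.

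Let $c_i(w)=1$ if, at every level $h\le Q$:

- the provisional type of $i$ is present in $P$, and $i$ lies in the interval from its listed first position to its listed last position;
- whenever $P$ lists $i$ as the first or last position of a type, $i$ has that provisional type.

Then $\prod_ic_i$ is a window test of radius at most $Qs$. It equals 1 exactly when the provisional types have profile $P$.

If $w$ has profile $P$, its provisional types are its true types, so it passes the test. Conversely, suppose that $w$ passes. If the provisional $h$-types are correct, then $P$ is correct at level $h$, and so the provisional $(h+1)$-types are correct. By induction, $w$ has profile $P$. Summing the tests over the profiles of words in $L$ gives $\mathbf 1_L$. ∎

**Proof of Lemma 8.** We use the following result of Polyanskiy et al. (2017). For $\kappa\in(0,1/2)$, $\varepsilon\in(0,1)$ and every $n$, there is a function $\Phi:\{0,\dots,n\}\to\mathbb R$ with
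$$|\Phi|\le\varepsilon^{-1/\kappa},\qquad\big|\mathbb E\,\Phi(\mathrm{Bin}(\nu,\kappa))-\mathbf 1\{\nu=0\}\big|\le\varepsilon\quad(0\le\nu\le n). \tag{2}$$
This is their Proposition 9 combined with the duality in their equations (16)–(20), at $t=\varepsilon^{(1-\kappa)/\kappa}$.

Let the ensemble have $n$ bundles, and put $h=2\rho+1$. Lanes are nonempty, so each factor of the test depends on at most $h$ consecutive bundles. Group the factors by their first bundle. The test becomes $\prod_{j=1}^nC_j$, where $C_j\in\{0,1\}$ depends only on bundles $j,\dots,j+h-1$.

Define $q$ by $1-(1-q)^h=1/r$. For each bundle $j$, generate bits $\xi_{j,0},\dots,\xi_{j,h-1}$. If $j\notin O$, set them all to zero. If $j\in O$, draw independent Bernoulli$(q)$ bits conditioned on not all being zero. For $j>n$, draw them without conditioning. Averaged over $O$, all these bits are independent Bernoulli$(q)$.

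*Inspect* $C_j$ if $\xi_{j+i,i}=1$ for all $0\le i<h$. All bundles needed for an inspected factor lie in $O$, so it can be evaluated. Different factors use disjoint bits. They are therefore inspected independently, each with probability $\kappa=q^h<1/2$.

If $\nu$ factors are zero, the number of inspected zeros has law $\mathrm{Bin}(\nu,\kappa)$. Apply $\Phi$ to this number and use (2). ∎

**Proof of Lemma 9.** Let the interval have length $n$. By Proposition 1, $S$ is aperiodic. For each $s\in S$, the nonempty words over the alphabet $\Sigma^d$ with image $s$ therefore form a star-free language (Schützenberger, 1965).

Every star-free language has bounded-error quantum query complexity $\tilde O(\sqrt n)$ (Aaronson et al., 2019). Decide these $|S|$ languages, read the fewer than $d$ remaining symbols, and reduce the error by repetition. This decides $L$ with error $\varepsilon$.

The acceptance probability of a quantum algorithm is a polynomial of degree at most twice its number of queries (Beals et al., 2001). We obtain $P:\Sigma^n\to[0,1]$ within $\varepsilon$ of $\mathbf 1_L$ that is a sum of functions of at most $D$ symbols each, with $D$ as stated.

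Let $w^I$ be $w$ with all symbols outside $I$ replaced by $\bot$. By Möbius inversion,
$$P(w)=\sum_{J\subseteq[n]}P_J(w),\qquad P_J(w)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}P(w^I).$$
The term $P_J$ depends only on the symbols in $J$. It vanishes if $|J|>D$ and is bounded by $2^D$ otherwise.

If $J$ meets $j$ bundles, estimate $P_J$ by $r^jP_J$ when all of them lie in $O$, and by zero otherwise. The sum of these estimates is unbiased for $P$ and is bounded by $(\ell+1)^D(2r)^D$. ∎

**Proof of Lemma 10.** Choose $Y$ so that the vectors $\Theta(y)$, $y\in Y$, form a basis of the span of $\{\Theta(w):w\in\Sigma^*\}$. Write the orthogonal projection of the $i$th unit vector onto this span as $\sum_y\lambda_y\Theta(y)$. Taking the inner product with $\Theta(w)$ gives $\Theta_{L_i}(w)=\sum_y\lambda_y\mathscr U(w,y)$. ∎

**Proof of Lemma 11.** Choose symbols and words with $\nabla_L(u,v,w)\ne0$, where $u,v,w$ are long enough that each has a nonempty factor with idempotent image. Let $\lambda$ be a common multiple of the lengths of these three factors. Repeating them gives words $u^{(i)},v^{(h)},w^{(j)}$ that are longer than $u,v,w$ by $\lambda i,\lambda h,\lambda j$.

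Occurrences that do not contain both varied positions cancel in $\nabla_L$. Hence $\nabla_L(u,v,w)$ is a sum, over suffixes $u'$ of $u$ and prefixes $w'$ of $w$, of an integer depending only on $\eta(u'),\eta(v),\eta(w')$.

Pumping does not change $\eta(v)$. Each extra copy of the factor in $u$ adds the same elements to the multiset of suffix images and leaves the existing elements unchanged. The same holds for the prefix images of $w$. Therefore
$$\nabla_L(u^{(i)},v^{(h)},w^{(j)})=(q_0+q_1i)+(q_2+q_3i)j$$
with integer coefficients and $q_0\ne0$.

If $i>|q_0|$, then $q_0+q_1i\ne0$. If also $j>|q_0+q_1i|$, the whole expression is nonzero. Put $i_0=|q_0|$ and $j_0=|q_0|+|q_1|(i_0+n)$, and take
$$u_i=u^{(i_0+i)},\qquad v_{ij}=v^{(2n-i-j)},\qquad w_j=w^{(j_0+j)}.\qquad∎$$

**Proof of Lemma 12.** We first pass from membership to gains. For every word $w$ of length $\ell\ge2$, inclusion–exclusion gives
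$$\mathbf 1_L(w)=\Theta_L(w_1\cdots w_\ell)-\Theta_L(w_2\cdots w_\ell)-\Theta_L(w_1\cdots w_{\ell-1})+\Theta_L(w_2\cdots w_{\ell-1}).$$
Combine this with Lemma 10. For a constant $c_1>0$, there are $y\in Y$ and words $u',v'$ such that
$$\Delta':=\big|\mathbb E[\varphi_\tau\,g(\tau)]\big|\ge c_1\Delta,\qquad\text{where } g(\pi)=\mathscr U(u'\,\mathrm{out}(\pi)\,v',y).$$
Here $u'$ is $u$ with or without its first symbol, and $v'$ is $v$ with or without its last.

The expectation is the same for all $\tau$. Negating all $\varphi_\tau$ if necessary, we may assume it is positive. Form $\mathscr A$ by adding bundles that output $u'$ and $v'$ on all lanes. Choices in these bundles affect neither gain nor feedback, so we ignore them. The target is always $y$, which is admissible if $\ell_0$ is large enough.

We now use a change of measure, as in Auer et al. (2002). Under $\mathbb P_0$, the labelings are independent copies of $\mathrm{out}$. Under $\mathbb P_\tau$, they are independent with density $1+\varphi_\tau/2$ relative to that law.

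All paths have the same mean gain $\bar g$ under $\mathbb P_0$. Under $\mathbb P_\tau$, path $\pi$ has mean gain $\bar g+D_\tau(\pi)/2$, where
$$D_\tau(\pi)=\mathbb E[\varphi_\tau g(\pi)],\qquad D_\tau(\tau)=\Delta'.$$

Let $V_\pi$ be the feedback for $\pi$, and set $\psi=\mathbb E[\varphi_\tau\mid V_\pi]$ and $\chi_\tau(\pi)=\mathbb E\psi^2$. By hypothesis, $\operatorname{avg}_\tau\chi_\tau(\pi)\le\chi$. The feedback determines the gain, so $|D_\tau(\pi)|\le G\sqrt{\chi_\tau(\pi)}\le G$.

The relative entropy of the law of $V_\pi$ under $\mathbb P_0$ with respect to its law under $\mathbb P_\tau$ is
$$-\mathbb E\ln(1+\psi/2)\le\chi_\tau(\pi)/4.$$
Here we used $\mathbb E\psi=0$ and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$.

Fix a learner. By the chain rule, the relative entropy of the whole interaction, averaged over $\tau$, is at most $T\chi/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{T\chi/8}$. For $X_\tau=\frac1T\sum_tD_\tau(\pi_t)\in[-G,G]$, this gives
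$$\operatorname*{avg}_\tau\mathbb E_\tau X_\tau\le\operatorname*{avg}_\tau\mathbb E_0X_\tau+2G\sqrt{T\chi/8}\le G\sqrt\chi+G\sqrt{T\chi/2}\le2G\sqrt{T\chi}.$$

The expected regret against $\tau$, averaged over $\tau$, is thus at least $\frac T2(\Delta'-2G\sqrt{T\chi})$. Hence $R_T(\mathscr A)\ge\Delta'T/4$ for every $T\le\Delta'^2/(16G^2\chi)$. The lemma follows with $c_0=\min\{1,\,c_1/5,\,c_1^2/(16p^2)\}$. ∎

**Proof of Lemma 13.** Since $z\ne f$, there are words $u_0,v_0$ for which $h(j)=\mathbf 1_L(u_0[z^j]v_0)$ satisfies $h(0)\ne h(1)$. A bounded nonconstant sequence is not a polynomial, so its $k$th finite difference is not identically zero. Thus, for some $j_0\ge0$,
$$\sum_{j=0}^k(-1)^j\binom kj h(j_0+j)$$
is a nonzero integer. With $u=u_0[z^{j_0}]$ and $v=[f]v_0$, the expectation in the lemma is $2^{-k}$ times this integer. ∎

**Proof of Lemma 14.** Consider one group and omit its index. Let $\tau(j,i)\in\{\pm1\}$ be the lane of $\tau$ in slot $i$ of block $j$. Then $\sigma(\tau)=-\lambda\,\tau(J,I_J)$.

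For every $\tau$, the variables $I_1,\dots,I_m,J,\sigma(\tau)$ are independent and uniform. They determine the output of $\tau$ in the group by a rule that does not depend on $\tau$. This proves the first two assertions.

For a played path $\pi$, we have
$$\sigma(\tau)=\sigma(\pi)\,\pi(J,I_J)\,\tau(J,I_J).$$
By (1), $\mu\ne e$, so marks and blanks are different words.

If $\sigma(\pi)=-1$, the output of $\pi$ reveals $J$ and all $I_j$ with $j\ne J$, while $I_J$ remains uniform. Hence
$$\mathbb E[\sigma(\tau)\mid\mathrm{out}(\pi)]=-\frac1m\sum_{i=1}^m\pi(J,i)\,\tau(J,i).$$
If $\sigma(\pi)=+1$, the output reveals all $I_j$, while $J$ remains uniform. Hence
$$\mathbb E[\sigma(\tau)\mid\mathrm{out}(\pi)]=\frac1m\sum_{j=1}^m\pi(j,I_j)\,\tau(j,I_j).$$

In both cases the conditional mean is a signed average of $m$ distinct coordinates of $\tau$. Its square therefore averages to $1/m$ over uniform $\tau$. The groups are independent and involve disjoint coordinates of $\tau$, so these factors multiply to $m^{-k}$. ∎

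**Proof of Lemma 15.** For (I), we use the orthogonality argument of statistical query lower bounds (Blum et al., 1994). Let $I=(I_1,\dots,I_k)$ be the chosen switches and $\lambda_1,\dots,\lambda_k\in\{\pm1\}$ the chosen lanes. Then
$$\varphi_\tau=(-1)^k\lambda_1\cdots\lambda_k\,\tau_I,\qquad\tau_I=\prod_g\tau(g,I_g).$$
The $m^k$ functions $\tau\mapsto\tau_I$ are orthonormal under uniform $\tau$. So, for each value $\nu$ of $V$,
$$\begin{aligned}
\operatorname*{avg}_\tau\ \mathbb E[\varphi_\tau\mathbf 1\{V=\nu\}]^2
&=m^{-2k}\sum_I\mathbb E[\lambda_1\cdots\lambda_k\mathbf 1\{V=\nu\}\mid I]^2\\
&\le m^{-2k}\sum_I\mathbb P(V=\nu\mid I)=m^{-k}\,\mathbb P(V=\nu).
\end{aligned}$$
Dividing by $\mathbb P(V=\nu)$ and summing over the values of positive probability gives $\chi(V)\le Mm^{-k}$.

In (II), $\mathbb E[\varphi_\tau\mid\mathrm{out}(\pi)]=0$ unless $\tau$ and $\pi$ choose the same signed lane in all $k$ switches. This happens for a fraction $m^{-k}$ of the paths $\tau$. ∎
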